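# DARLING One Restart at a Time: A Short Proof of Order-Optimality in Piecewise Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the guarantees of DARLING, the detection-restart wrapper of Gerogiannis, Huang and Veeravalli for piecewise stationary (PS) episodic Markov decision processes (MDPs). Their main theorem states that, under reachability and separation conditions, DARLING attains the minimax dynamic regret $\sqrt{SAH^3N_TT}$ in tabular MDPs up to logarithmic factors. We give short proofs of both halves of this statement. For the lower bound, one family of MDPs and one averaging argument cover the tabular and linear cases together. For the upper bound, one lemma about a run that never restarts yields a recursion for the regret. The algorithm and its tuning are unchanged, and the constants are explicit. The dependence on the inverse reachability probability improves from quadratic to linear.

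## 1 Introduction

In PS reinforcement learning (RL), the rewards and transitions of an MDP change at unknown episodes. A detection-restart method runs a stationary learner, tests for changes, and resets the learner after an alarm. DARLING [1] is such a method, and it does not need the number of changes as an input. Its order-optimality in tabular MDPs consists of a regret bound [1, Theorem 5.5] and a matching lower bound [1, Theorem 3.1].

Upper bounds for these methods charge four costs: (i) *learning*, (ii) *probing*, (iii) *detection delay*, and (iv) *detection failure*. This accounting comes from the bandit literature [2, 3, 4], and we keep it. The proof in [1] follows [4] in conditioning on nested events that record the success of all earlier detections, as does the later bandit analysis in [5]. We instead use a renewal recursion, as Cao et al. [2] did for a specific bandit algorithm. We combine it with a run in which alarms are ignored. Such a run is used in [5] to bound detection errors, and here it also bounds the learner's regret.

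The lower bounds in [1] have two separate proofs, based on the tree of [6] and on the linear instance of [7]. Our family is the instance of [7], with several states and a larger action alphabet. That instance descends from the two-state MDPs of [8, 9]. Hiding a bandit at every state and step appears in [10, 11], and [12] obtains a stationary bound without a tree from disjoint two-state copies. The comparison with a null model is due to [13]. Drawing a new hard instance in every segment is standard [14, 15, 16].

**Table 1.** Comparison of the proofs. Here $p_{\mathrm m}$ is the reachability probability.

| Step | In [1] | Here |
|---|---|---|
| Random restart times | Nested good events and a conditional union bound | One cycle with a deterministic start |
| Learner's regret | Independence of the learner's data from the good events | Nonnegativity of regret |
| Probes needed to detect a change | $\tilde{\mathcal O}(A^2/p_{\mathrm m}^2)$ | $\tilde{\mathcal O}(A/p_{\mathrm m})$ |
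| Tabular lower bound | A tree, with $2^{N_T+1}$ instances built recursively from the algorithm | One family, independent of the algorithm |
| Linear lower bound | A second construction and a lemma from [7] | The same family and proof |

**Contributions.** We prove Theorems 3.1, 3.2 and 5.5 of [1] from the Bellman equations and textbook probability inequalities. Our tabular lower bound needs no relation among $S$, $A$ and $H$. Its hard instances also satisfy the hypotheses of the upper bound for large $T$. We do not treat the extension of the upper bound to linear MDPs [1, Theorem 6.3], which concerns a different algorithm.

## 2 Problem Formulation

Write $[n]=\{1,\dots,n\}$. Intervals consist of integers, and logarithms are natural. There are $S$ states, $A$ actions and $T\ge3$ episodes of $H$ steps. Rewards lie in $[0,1]$, and the initial states $s_1^t$ are fixed in advance. The optimal value functions of episode $t$ are $V_h^{t,\star}$ and $Q_h^{t,\star}$.

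**Segments.** Let $K=N_T+1$, where $N_T$ is the number of changes, and let $1=\nu_0<\nu_1<\dots<\nu_K=T+1$. Segment $k$ is $[\nu_{k-1},\nu_k)$ and has length $n_k$. The laws of rewards and transitions are fixed within each segment.

**Dynamic Regret.** Let $\rho_t$ be $V_1^{t,\star}(s_1^t)$ minus the expected return of episode $t$ given everything before that episode. Then $0\le\rho_t\le H$, and the dynamic regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\rho_t=\mathbb E\sum_{t=1}^T\sum_{h=1}^H\big(V_h^{t,\star}(s_h^t)-Q_h^{t,\star}(s_h^t,a_h^t)\big).\tag{1}$$
The second equality follows by telescoping the Bellman equations.

**Linear MDPs.** An MDP is linear of dimension $d$ if its transitions and mean rewards have the form $\phi(s,a)^\top\mu_{h,t}(s')$ and $\phi(s,a)^\top\theta_{h,t}$ for a known map $\phi$ into $\mathbb R^d$. The normalization is $\|\phi\|_2\le1$ and $\|\mu_{h,t}(\mathcal S)\|_2,\|\theta_{h,t}\|_2\le\sqrt d$, where $\mathcal S$ is the state space.

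### 2.1 Conventions in the Original Statement

Two points in [1] need interpretation.

First, its Assumption 5.1 asks the uniform policy to reach every state at every step with probability at least $p_{\mathrm m}$. At step 1 this is impossible when $S>1$, since the initial state is given. We assume only the consequence that the proof in [1] uses, which can be satisfied.

Second, the $\tilde{\mathcal O}$ in that proof absorbs a delay term, which depends on $p_{\mathrm m}$ and on the detector, and a false-alarm term of lower order in $T$. We display both. Appendix B shows that no proof can remove the dependence on $p_{\mathrm m}$.

## 3 Lower Bounds for PS-RL

We begin with the rates to be matched. In both theorems, $H\ge3$ and $0\le N_T<T$.

**Theorem 3.1.** *Let $S,A\ge2$. Every algorithm has, on some tabular PS-MDP with exactly $N_T$ changes,*
$$\mathcal R(T)\ge\tfrac1{3072}\min\big\{HT,\ \sqrt{(S-1)AH^3KT}\big\}.$$

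**Theorem 3.2.** *Let $d\ge3$. Every algorithm has, on some linear PS-MDP of dimension $d$ with exactly $N_T$ changes,*
$$\mathcal R(T)\ge\tfrac1{3072}\min\big\{HT,\ (d-2)\sqrt{H^3KT}\big\}.$$

The minimum with $HT$ is necessary, because regret never exceeds $HT$.

*Proof Sketch.* The agent moves uniformly among ordinary states until it is absorbed in a rewarding one. Absorption has probability of order $1/H$ per step. It becomes slightly more likely with each coordinate of the action that matches a hidden word. A segment is too short to learn any one letter of that word, so a constant fraction of the guesses are wrong. One letter from an alphabet of size $A$ gives the tabular bound, and $d-2$ binary letters give the linear bound. Appendix A.1 contains the full proof.

## 4 The Algorithm

DARLING takes a stationary learner $\mathcal L$, a detector $\mathcal D$ and probing frequencies $\alpha_k$. Put $b_k=\lceil1/\alpha_k\rceil$. The algorithm runs in *cycles*, the first of which starts at episode 1. Suppose cycle $k$ starts at episode $u$.

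**When to Probe.** Episodes $u,u+b_k,u+2b_k,\dots$ are *probes*, in which all actions are uniformly random. A fresh copy of $\mathcal L$ plays the other episodes and sees only those.

**What to Record.** Each triple $(s,a,h)$ has $S+1$ initially empty *streams*. When a probe visits the triple, one stream receives the reward. The others receive the indicators of the $S$ possible next states.

**When to Restart.** A copy of $\mathcal D$ reads each stream. If any copy raises an alarm, cycle $k+1$ starts in the next episode.

## 5 Theoretical Analysis

### 5.1 On the Learner and the Detector

The following are the requirements of [1], written out.

**Property 5.1.** *On any stationary MDP with fixed initial states, the expected regret of $\mathcal L$ in its first $n\le T$ episodes is at most $c_{\mathcal L}\sqrt{SAH^3n}$.*

The learner is order-optimal when $c_{\mathcal L}=\tilde{\mathcal O}(1)$.

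**Property 5.2.** *There are positive integers $m_{\mathcal D},\ell_{\mathcal D}=\mathcal O(\log(T/(\delta_{\mathrm F}\delta_{\mathrm D})))$ such that:*

1. *On $T$ i.i.d. samples, $\mathcal D$ raises an alarm with probability at most $\delta_{\mathrm F}$.*
2. *Each change $k\in[N_T]$ has a* witness *stream with the following guarantee. Suppose $\mathcal D$ reads $x$ samples from its law in segment $k$, then $\ell_{\mathcal D}$ samples from its law in segment $k+1$, all independent. If $x\ge m_{\mathcal D}$ and $x+\ell_{\mathcal D}<T$, the probability of no alarm is at most $\delta_{\mathrm D}$.*

In [1], the witness is a stream whose mean moves the most. Generalized likelihood ratio tests have this property, with constants that depend on the size of the shift [17].

### 5.2 On Reachability and Separation

**Assumption 5.3.** If a witness belongs to $(s,a,h)$, then in every episode the uniform policy is in state $s$ at step $h$ with probability at least $p_{\mathrm m}>0$.

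A probe therefore feeds a given witness with probability at least $q=p_{\mathrm m}/A$.

**Definition 5.4.** Let $w(j)$ be the least $n$ with $\mathbb P(\mathrm{Bin}(n,q)<j)\le1/T$. For $k\in[N_T]$, put $m_k=b_kw(m_{\mathcal D})$ and $\ell_k=b_kw(\ell_{\mathcal D})$. Put $\ell_0=\ell_K=0$.

The Chernoff bound $\mathbb P(\mathrm{Bin}(n,q)\le nq/2)\le e^{-nq/8}$ gives
$$w(j)\le\lceil(2j+8\log T)/q\rceil\le(2j+9\log T)A/p_{\mathrm m}.\tag{2}$$

**Assumption 5.5.** If $N_T\ge1$, then $\nu_1\ge m_1$, and $n_k\ge\ell_{k-1}+m_k$ for $2\le k\le N_T$.

The separation condition of [1] implies this one. Its Definition 5.3 replaces $w(j)$ by the ceiling of the larger root $n$ of $2(nq-j)^2=n\log T$. By Hoeffding's inequality, that integer is at least $w(j)$.

### 5.3 The Regret of DARLING

**Theorem 5.6.** *Suppose Properties 5.1 and 5.2 and Assumptions 5.3 and 5.5 hold. Let $\alpha_k=\sqrt{kSAH}/(2\sqrt T\log^2T)$ and $\delta_{\mathrm F}=\delta_{\mathrm D}=T^{-\gamma}$ with $\gamma>1$. Then*
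$$\mathcal R(T)\le\left(c_{\mathcal L}+5+\frac{2S}{T^{\gamma-1}}+\frac{8(2\ell_{\mathcal D}+9\log T)\log^2T}{SHp_{\mathrm m}}\right)\sqrt{SAH^3KT}.$$

*Proof Sketch.* A cycle that starts shortly after one change very likely ends shortly after the next. Its regret before that change is at most the regret of a run that ignores all alarms. After the restart, we face the same problem with one segment fewer. Appendix A.2 contains the full proof.

For an order-optimal $\mathcal L$, the bound is $\tilde{\mathcal O}(\sqrt{SAH^3(N_T+1)T})$ in the sense of [1], and it matches Theorem 3.1. This proves [1, Theorem 5.5]. Moreover, $p_{\mathrm m}$ need not be treated as a constant when $p_{\mathrm m}=\Omega(1/(SH))$.

The instances of Theorem 3.1 lie in the class covered by Theorem 5.6. At every change, the first reward flips between 0 and 1, which supplies a witness with unit shift and $p_{\mathrm m}=1$. For fixed $S,A,H,N_T$, the windows $m_k,\ell_k$ are $\tilde{\mathcal O}(\sqrt T)$, while the segments have length about $T/K$. Thus separation holds for large $T$.

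## 6 Summary and Outlook

The order-optimality of DARLING in tabular MDPs follows from a one-cycle recursion and a single family of hard instances. The same family gives the linear lower bound. Separation enters only to guarantee enough probes on both sides of a change. Removing it would require controlling what happens after a missed change, about which Properties 5.1 and 5.2 say nothing.

## A Theoretical Proofs

### A.1 Proof of Theorems 3.1 and 3.2

**The family.** Fix integers $C,J\ge1$ and $B\ge2$, and set
$$\beta=\frac1{8H},\qquad\varepsilon=\min\left\{\frac\beta J,\ \frac1{32}\sqrt{\frac{CBK}{HT}}\right\}.$$
Split the episodes into $K$ segments of nearly equal length, so that $n_k\le2T/K$. There are $C$ *live* states and an absorbing state $g$. Every episode starts in the same live state. The actions are the words in $[B]^J$.

For each segment $k$, step $h$ and live state $s$, draw an independent uniform word $z_{k,h,s}\in[B]^J$. At $(k,h,s)$, action $a$ leads to $g$ with probability
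$$p(a)=\beta+\varepsilon\,\#\{j:a(j)=z_{k,h,s}(j)\}\in[\beta,2\beta],$$
and otherwise to a uniformly random live state. Under any policy, an episode reaches $g$ with probability at most $2\beta H=1/4$.

State $g$ pays 1. Live states pay $k\bmod2$ at step 1 and pay 0 afterwards. The step-1 reward ensures that there are exactly $N_T$ changes. It suffices to bound from below the regret averaged over $z$.

**Step 1: a wrong letter costs at least $\frac34\varepsilon(H-h)$.** At step $h+1$, the value of $g$ is $H-h$. The optimal value of a live state at that step is at most $(H-h)/4$, since only $g$ pays. Compared with the action $z_{k,h,s}$, each wrong letter moves probability $\varepsilon$ from $g$ to the live states. Hence, for live $s$ and $t$ in segment $k$,
$$V_h^{t,\star}(s)-Q_h^{t,\star}(s,a)\ge\tfrac34\varepsilon(H-h)\,\#\{j:a(j)\ne z_{k,h,s}(j)\}.$$

**Step 2: wrong letters are frequent.** Fix an episode $t$ in segment $k$, a step $h\ge2$, a live state $s$ and a coordinate $j$. Condition on all hidden letters except $z_{k,h,s}(j)$. Let $\mathbb P_i$ be the law of the whole interaction when this letter is $i\in[B]$. Let $\mathbb P_0$ be the law when it is a blank that matches no action.

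The laws $\mathbb P_0$ and $\mathbb P_i$ differ only in transitions from $(k,h,s)$ under actions with $a(j)=i$. Let $X_i$ count these transitions. Each has divergence
$$\mathrm{kl}(p,p+\varepsilon)\le\frac{\varepsilon^2}{(p+\varepsilon)(1-p-\varepsilon)}\le\frac{2\varepsilon^2}\beta=16H\varepsilon^2,$$
where $\mathrm{kl}$ is the Bernoulli divergence and $\beta\le p+\varepsilon\le2\beta$. An episode is in state $s$ at step $h$ with probability at most $1/C$, so $\sum_i\mathbb E_0X_i\le2T/(KC)$. By Pinsker's inequality, concavity and the chain rule for divergence,
$$\frac1B\sum_{i=1}^B\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{\frac1{2B}\sum_{i=1}^B16H\varepsilon^2\,\mathbb E_0X_i}\le\sqrt{\frac{16H\varepsilon^2T}{CBK}}\le\frac18.$$

Let $f_i$ be the probability, given the history before $s_h^t$ is revealed, that the algorithm would choose $a(j)=i$ on seeing state $s$. Set $f_i=0$ instead if $s_h^t=g$. These are fixed functions of the interaction, with $f_i\ge0$ and $\sum_if_i\le1$. Given that $s_h^t$ is live, it is uniform and independent of that history. Therefore
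$$\frac1B\sum_{i=1}^B\mathbb P_i\big(s_h^t=s,\ a_h^t(j)=i\big)=\frac1{CB}\sum_{i=1}^B\mathbb E_if_i\le\frac1C\Big(\frac1B\sum_{i=1}^B\mathbb E_0f_i+\frac18\Big)\le\frac5{8C}.$$

Average over the other letters and sum over $s$. The probability that $s_h^t$ is live and letter $j$ is right is then at most $5/8$. The state is live with probability at least $3/4$. So with probability at least $1/8$, it is live and letter $j$ is wrong.

**Step 3: summation.** By (1), the average regret is at least
$$TJ\cdot\frac18\cdot\frac{3\varepsilon}4\sum_{h=2}^H(H-h)\ge\frac{TJ\varepsilon H^2}{96}\ge\frac1{3072}\min\big\{HT,\ J\sqrt{CBH^3KT}\big\},$$
where we used $(H-1)(H-2)/2\ge H^2/9$ for $H\ge3$. Taking $(C,B,J)=(S-1,A,1)$ proves Theorem 3.1.

For Theorem 3.2, take $(C,B,J)=(1,2,d-2)$. It remains to check linearity. Write the letters as $\pm1$, so that $a$ and $z$ match in $(J+a^\top z)/2$ coordinates. Let $x$ be the live state. Let $r\in\{0,1\}$ and $z$ be its reward and hidden word in the current segment and step. The vectors
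$$\phi(x,a)=\tfrac1{\sqrt2}\big(1,\,a/\sqrt J,\,0\big),\qquad\phi(g,a)=(0,\mathbf 0,1),\qquad\theta=(\sqrt2\,r,\mathbf 0,1),$$
$$\mu(g)=\big(\sqrt2(\beta+\varepsilon J/2),\ \varepsilon\sqrt{J/2}\,z,\ 1\big),\qquad\mu(x)=(\sqrt2,\mathbf 0,1)-\mu(g)$$
reproduce the rewards and transitions. They satisfy $\|\phi\|_2=1$ and $\|\theta\|_2,\|\mu(\mathcal S)\|_2\le\sqrt3\le\sqrt d$. ∎

### A.2 Proof of Theorem 5.6

Put $\Lambda=\sqrt{SAH^3KT}$. If $T<SAHK$, then $\mathcal R(T)\le HT\le\Lambda$. We may therefore assume $T\ge SAHK$. For $k\le K$, this gives $\alpha_k\le1/2$ and hence $2\le b_k\le2/\alpha_k$.

Let $I_k=[\nu_k,\nu_k+\ell_k]$, so that $I_0=\{1\}$ and $I_K=\{T+1\}$. Fix $k\in[K]$ and a deterministic episode $u\in I_{k-1}\cap[T]$. The *free run* starts cycle $k$ at $u$ and continues it through episode $T$, ignoring all alarms. Let $v$ be the episode after its first alarm, with $v=T+1$ if there is none. DARLING, started in the same way with the same randomness, agrees with the free run before $v$. If $v\le T$, it starts cycle $k+1$ at $v$.

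**Lemma A.1.** $\ \mathbb P(v\notin I_k)\le\eta:=SAH(S+1)\delta_{\mathrm F}+\delta_{\mathrm D}+2/T.$

*Proof.* The probes of the free run occur at fixed episodes and are independent. A visit to a triple is decided before its sample is drawn. So, conditionally on which probes feed a given stream, its samples are independent, and each has the law of its segment. We apply Property 5.2 under this conditioning.

If $v<\nu_k$, some stream raised an alarm on samples from segment $k$ alone. This has probability at most $SAH(S+1)\delta_{\mathrm F}$.

The event $v>\nu_k+\ell_k$ is possible only if $\nu_k+\ell_k\le T$, and then $k\le N_T$. In this case Assumption 5.5 gives two facts.

- The interval $[u,\nu_k)$ has length at least $m_k-1$ and begins with a probe. Since $b_k\ge2$, it contains at least $w(m_{\mathcal D})$ probes.
- The interval $[\nu_k,\nu_k+\ell_k)$ lies in segment $k+1$ and contains $w(\ell_{\mathcal D})$ probes.

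Each probe feeds the witness independently with probability at least $q$. By the definition of $w$, except with probability $2/T$, the witness receives at least $m_{\mathcal D}$ samples in the first interval and at least $\ell_{\mathcal D}$ in the second. Their total is less than $T$. Given such visits, the probability of no alarm before episode $\nu_k+\ell_k$ is at most $\delta_{\mathrm D}$. ∎

**The recursion.** Let $W_k$ be the maximum, over $u\in I_{k-1}\cap[T]$, of DARLING's expected regret on $[u,T]$ when it starts cycle $k$ at $u$. Set $W_k=0$ if there is no such $u$. Then $W_1=\mathcal R(T)$ and $W_{K+1}=0$.

Let $\rho_t^\circ\ge0$ be the regret of the free run in episode $t$. On the event $v\in I_k$, DARLING follows the free run up to the change and restarts within $\ell_k$ further episodes. Hence, on every sample path,
$$\sum_{t=u}^T\rho_t\le\sum_{t=u}^{\nu_k-1}\rho_t^\circ+H\ell_k+HT\,\mathbf 1\{v\notin I_k\}+\mathbf 1\{v\in I_k\}\sum_{t=v}^T\rho_t.$$

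The first sum on the right covers at most $\alpha_kn_k+1$ probes. Its other episodes form a run of $\mathcal L$ on a stationary MDP, of deterministic length at most $n_k$. Property 5.1 therefore applies directly. A restart erases all data, so the last term has expectation at most $W_{k+1}$. Taking expectations and maximizing over $u$ gives
$$W_k\le c_{\mathcal L}\sqrt{SAH^3n_k}+H(\alpha_kn_k+1)+H\ell_k+HT\eta+W_{k+1}.$$

**Summation.** Since $\sum_k\sqrt{n_k}\le\sqrt{KT}$ and $\alpha_k\le\alpha_K$,
$$\mathcal R(T)\le c_{\mathcal L}\Lambda+H\alpha_KT+KH(1+T\eta)+H\sum_{k=1}^{N_T}\ell_k.\tag{3}$$
The second term equals $\Lambda/(2\log^2T)\le\Lambda$. For the third, $T\ge SAHK$ gives $KH\cdot SAH\le\Lambda$, so
$$KH(1+T\eta)\le KH\big(4+2S\cdot SAH\,T^{1-\gamma}\big)\le\big(4+2ST^{1-\gamma}\big)\Lambda.$$
For the fourth, use $b_k\le2/\alpha_k$, then $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, and finally (2):
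$$H\sum_{k=1}^{N_T}\ell_k\le8\,w(\ell_{\mathcal D})\log^2T\cdot\frac\Lambda{SAH}\le\frac{8(2\ell_{\mathcal D}+9\log T)\log^2T}{SHp_{\mathrm m}}\,\Lambda.$$
Substituting into (3) proves the theorem. ∎

## B On the Dependence on Reachability

This appendix justifies the reading in Section 2.1 and is not used in the proofs above.

**Proposition B.1.** *Let $S=A=H=2$, $N_T=1$ and $p=T^{-1/10}$, with $T$ large. Take an order-optimal learner, and a detector satisfying Property 5.2 for a shift from 0 to 1. The learner has an order-optimal modification for which DARLING, tuned as in Theorem 5.6, incurs regret $\Omega(T^{3/5})$ on some instance. That instance satisfies Assumption 5.3 and the separation condition of [1] with $p_{\mathrm m}=p$.*

*Proof.* Modify the learner so that it pauses for two batches of $\lceil\sqrt T\rceil$ episodes, in which it plays only action 1. The batches begin at its own episodes $\lceil T/4\rceil$ and $\lceil T/2\rceil$. If all batch episodes share an initial state and the two average returns differ by more than $p/2$, it plays action 2 forever after.

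In a stationary MDP, this switch has probability $e^{-\Omega(p^2\sqrt T)}$ by Hoeffding's inequality. The batches cost $\mathcal O(\sqrt T)$ and affect only runs of length at least $T/4$. Thus $c_{\mathcal L}$ grows by $\mathcal O(1)$.

In the instance, every episode starts at state $x$. Step 1 pays 1 for action 1 and 0 for action 2. It leads to state $y$ with probability $p$, and otherwise to $x$. Step 2 pays 1 at $y$ from episode $\nu_1$ on, and pays 0 otherwise. Let $\nu_1$ be the episode in which the second batch begins if there is no restart. Then $\nu_1\ge T/2$, whereas the window required in [1] is $\tilde{\mathcal O}(\sqrt T/p^2)=o(T)$.

Consider the free run from episode 1. The batch means are $1$ and $1+p$, so the learner switches with probability $1-o(1)$, within $\mathcal O(\sqrt T)$ episodes of $\nu_1$. With probability at least $1/2$, the first $\lfloor1/(2p)\rfloor$ probes from $\nu_1$ on all miss $y$ at step 2. On this event, the streams up to then coincide with those of the unchanged MDP, where an alarm has probability at most $24\delta_{\mathrm F}$.

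Hence, with probability at least $1/2-o(1)$, DARLING plays action 2 in $\Omega(b_1/p)=\Omega(T^{3/5})$ episodes and loses 1 in each. ∎
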